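# STEEPEST DESCENT FOR ℓ1 SUBSPACE IDENTIFICATION CAN FAIL ON BERNOULLI-GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jaillet, Gribonval, Plumbley and Zayyani search for the hyperplanes spanned by a dictionary by minimizing $\|Y^Tw\|_1$ on the unit sphere, using steepest descent with an exact line search. We show that, on data from their own Bernoulli-Gaussian model, this algorithm can run forever and converge to a non-critical point. For an orthonormal basis of $\mathbb R^4$, an activation probability $p\in[1/4,1/2]$ and a uniformly random start, the failure probability stays bounded away from zero as the number of samples grows. The same holds in every higher dimension when the start is a training vector, while for orthonormal bases in dimension at most three the probability tends to zero. For every $p\in(0,1)$, we also construct coherent overcomplete dictionaries of $\mathbb R^4$ for which the large-sample failure probability from a uniform start is arbitrarily close to one.

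*Index Terms*— Dictionary learning, subspace identification, steepest descent, nonsmooth optimization

## 1. INTRODUCTION

The approach of [1] has two parts: an ℓ1 criterion on the sphere, and a descent algorithm intended to find its local minima. The criterion has since been justified. For orthonormal bases of $\mathbb R^d$ and Bernoulli-Gaussian coefficients with $1/d\le p\le1/2$, subgradient descent with prescribed steps and random restarts recovers the dictionary from polynomially many samples [2]. A recursion of linear programs reaches a critical point in finitely many steps [3]. The algorithm of [1], whose limitations were left to future experiments, has to our knowledge not been analyzed. We show that no guarantee of convergence with probability tending to one can be added to [1], even in the setting of [2].

Steepest descent is known to zigzag towards non-optimal points of suitably designed nonsmooth convex functions (see [4], [5], [6]). We use the mechanism of Wolfe's example [4], and our two-step cycles resemble those of Akaike [7]. Here, however, the function is random, and nonsmooth empirical objectives need not behave like their expectations [8]. The cycles form a continuous family, so sampling errors could accumulate over infinitely many iterations and release the algorithm. Our main step is an exact monotonicity property that prevents this.

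Sections 1.1 and 1.2 fix the model and the algorithm. Section 2 gives a necessary condition and a sufficient condition for failure. We apply them to orthonormal bases in Section 3 and to overcomplete dictionaries in Section 4.

### 1.1. Problem setting

The samples $y_1,\dots,y_N$ are the columns of $Y=\Phi_0X_0$, where the columns (atoms) of $\Phi_0$ have unit norm. The entries of $X_0$ are independent, equal to zero with probability $q=1-p$ and standard Gaussian otherwise. The normalized criterion and its expectation are
$$C(w)=\frac{\sqrt{\pi/2}}{Np}\|Y^Tw\|_1,\qquad F(w)=\frac1p\,\mathbb E\|\Phi_\Omega^Tw\|,$$
where $\Omega$ contains each atom independently with probability $p$, and $\|\cdot\|$ is the Euclidean norm. "With high probability" refers to $N\to\infty$ with $\Phi_0$ and $p$ fixed. We set $\epsilon=N^{-1/3}$.

**Lemma 1.** *For any i.i.d. square-integrable samples and $F=\mathbb EC$, with high probability, the subdifferentials $\partial C(w)$ and $\partial F(w)$ are within Hausdorff distance $\epsilon$ for all $w$. In particular $|C(w)-F(w)|\le\epsilon\|w\|$.*

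*Proof.* This is standard (cf. [2]). Up to normalization, the support function of $\partial C(w)$ at a unit vector $v$ is the empirical mean of
$$\operatorname{sign}\langle y,w\rangle\,\langle y,v\rangle+1_{\langle y,w\rangle=0}\,|\langle y,v\rangle|,$$
and that of $\partial F(w)$ is its expectation. These functions form a semialgebraic family, hence a VC-subgraph class, with envelope $\|y\|$. The expected uniform deviation is therefore $O(N^{-1/2})$ [9, Theorems 2.6.7 and 2.14.1]. ∎

### 1.2. Algorithm definition

Let $\hat w=w/\|w\|$, let $P_w$ be the projector onto $w^\perp$, and let $G(w)$ be the element of least norm of $\partial C(w)$. All subgradients have the same inner product with $w$, so the steepest descent direction on the sphere is $-P_wG(w)$.

Algorithm 1 of [1] can thus be stated as follows. If $P_wG(w)=0$, the point $w$ is *critical* and the algorithm stops. Otherwise it moves to a global minimizer of $R=C/\|\cdot\|$ in the plane spanned by $w$ and $G=G(w)$. We assume exact arithmetic, allow any tie-breaking, and regard iterates as defined up to a nonzero factor.

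Where $C$ has gradient $G^*$, the derivative of $R$ along $-G$ is
$$-\langle P_wG^*,G\rangle/\|w\|.\tag{1}$$
Hence the next iterate $w^+$ satisfies
$$\langle P_{w^+}G^*,G\rangle=0\quad\text{for some }G^*\in\partial C(w^+).\tag{2}$$

A run *fails* if it never stops and converges to a non-critical point. We address four questions:

(a) Where can the limit of a failing run lie?

(b) Does a failure for $F$ persist for finite samples?

(c) Can the algorithm fail for an orthonormal basis?

(d) How large can the probability of failure be?

## 2. ANALYSIS OF FAILING RUNS

This section treats questions (a) and (b). We write $w_k$ for the iterates and $G_k=G(w_k)$.

### 2.1. Location of the limit

**Lemma 2.** *The limit of a failing run lies on at least three distinct hyperplanes $y_n^\perp$.*

*Proof.* Suppose it lies on at most two. The line search ends at a breakpoint [1, Lemma 2], so $w_{k+1}$ lies on a hyperplane that does not contain $w_k$. Late iterates therefore alternate between two hyperplanes, each iterate lying on exactly one. The short arc from $w_k$ to $w_{k+1}$ stays in one region of linearity of $C$.

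Near the limit, $\|P_wG(w)\|$ is bounded below. Since $R$ decreases from $w_k$ to $w_{k+1}$, the arc must leave in the direction $-G_k$. This direction is not tangent to the current hyperplane. So $G_k$ is an endpoint of the segment $\partial C(w_k)$, namely the gradient on the region entered.

Let $|\langle a,\cdot\rangle|$ be the term of $C$ that vanishes at $w_{k+1}$, with $\langle a,w_k\rangle>0$. Then $\langle a,G_k\rangle>0$ and $\partial C(w_{k+1})=[G',G_k]$, where $G'=G_k-2a$. The next direction is not tangent to $a^\perp$, which forces $\langle a,G'\rangle>0$. At $w=w_{k+1}$ we obtain
$$\langle P_wG',G_k\rangle=\|P_wG'\|^2+2\langle a,G'\rangle>0.$$
By (1), $R$ keeps decreasing beyond $w_{k+1}$, a contradiction. ∎

Sparse data produce points that lie on many hyperplanes, since many samples are combinations of the same two atoms. We now study the algorithm near such points.

### 2.2. Zigzags of the expected criterion

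Let $d=4$ and $\Phi_0=\operatorname{diag}(\Psi,I_2)$, where $\Psi$ has two rows and rank two. Write $w=(x,z)\in\mathbb R^2\times\mathbb R^2$. A sample is *planar* if its last two coordinates vanish. Define
$$h(x)=\frac{q^2}{p}\mathbb E\|\Psi_\Omega^Tx\|,\qquad \ell(z)=q\|z\|_1+p\|z\|,$$
$$\beta(z)=\|P_z\nabla\ell(z)\|^2=q^2\frac{(|z_1|-|z_2|)^2}{\|z\|^2}.$$

The function $h$ is the contribution to $F$ of the planar samples. Off the lines orthogonal to the columns of $\Psi$, it is analytic and its Hessian is positive on $x^\perp$. Where $z_1z_2\ne0$, the remainder $F-h$ is smooth, even in $x$, and equal to $\ell(z)$ at $x=0$. Therefore
$$\partial F(x,z)=\partial h(x)\times\{\nabla\ell(z)\}+O(\|x\|).\tag{3}$$

Let $\bar w=(0,\bar z)$ be a unit vector with $\bar z_1\bar z_2\neq0$ and $\beta(\bar z)>0$. Let $e,e'\in\mathbb R^2$ be independent unit vectors orthogonal to no column of $\Psi$, and put $g=\nabla h(e)$, $g'=\nabla h(e')$. We call $(\bar z,e,e')$ a *zigzag* if:

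- **(Z1)** $\langle g,g'\rangle=-\beta(\bar z)$.
- **(Z2)** $e-\tau g=\lambda e'$ and $e'-\tau'g'=\lambda'e$ for some $\tau,\tau',\lambda,\lambda'>0$ with $\lambda\lambda'<1$.
- **(Z3)** In the plane spanned by $\bar w$ and $(g,\nabla\ell(\bar z))$, only multiples of $\bar w$ minimize $F/\|\cdot\|$, and likewise for $g'$.

To check (Z3) we will use the subgradient inequality at $\bar w$. For $v=(g,P_{\bar z}\nabla\ell(\bar z))$ it gives
$$F(\bar w+tv)\ge\ell(\bar z)+|t|\,\big(h(g)-\beta(\bar z)\big).\tag{4}$$

Let $J$ be the union of two short arcs of the unit circle around $e$ and $e'$. We parametrize each arc by an angle $\theta$ that increases *away from the other arc*. Write $e(\theta)$ for the point, $\nu(\theta)$ for its derivative, and $g(\theta)=\nabla h(e(\theta))$. The derivative of $g(\theta)$ is a positive multiple of $\nu(\theta)$. By (Z2), for $\theta,\theta'$ in different arcs,
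$$\langle g(\theta),\nu(\theta)\rangle>0,\qquad\langle g(\theta'),\nu(\theta)\rangle<0.\tag{5}$$

For $\beta$ near $\beta(\bar z)$, the equation $\langle g(\theta),g(\theta')\rangle=-\beta$ therefore defines locally a decreasing analytic involution $\theta'=\iota_\beta(\theta)$, which exchanges the arcs. Put $\iota=\iota_{\beta(\bar z)}$. Let $T(\theta)$ be the sum of the coordinates of $e(\theta)$ in the basis $g(\theta),g(\iota\theta)$. Defining $\tau(\theta)$ and $\lambda(\theta)$ by the first identity below, we have
$$e(\theta)-\tau(\theta)g(\theta)=\lambda(\theta)e(\iota\theta),\qquad T(\theta)-\tau(\theta)=\lambda(\theta)T(\iota\theta).\tag{6}$$
The zigzag is *regular* if there is no subarc of $J$ on which $T(\theta)$ is a linear function of $e(\theta)$.

### 2.3. Persistence for finite samples

**Theorem 1.** *Let $(\bar z,e,e')$ be a regular zigzag. There is $\eta_0>0$, independent of $N$, with the following property. With high probability, every run fails whose start satisfies*
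$$0<\|x\|<\eta_0,\qquad\|\hat x-e\|<\eta_0,\qquad\|z-\bar z\|<\eta_0.$$
*Its limit is within $O(\eta_0)$ of $\bar w$.*

*Proof.* We assume the conclusion of Lemma 1 and two further properties, which hold with high probability by union bounds:

- Every non-planar sample $(a,b)$ has $\|a\|\le N^2\|b\|$.
- For any two samples with $b_1b_2\ne0$, the lines $\mathbb Rb$ form an angle of at least $N^{-3}$.

We choose $J$ first, then small constants $\omega,\delta,\eta,\eta_0$ in this order, and finally $N$ large.

*Step 1: one iteration.* Let $x\ne0$ have angle $\theta\in J$, and let $\|x\|,\|z-\bar z\|\le\eta$. By (3),
$$G=(G_x,G_z)=(g(\theta),\nabla\ell(z))+O(\epsilon+\|x\|),$$
so $w$ is not critical. Given $t_0>0$, (Z3) and compactness show that $w^+=w-tG$ with $|t|\le t_0$, provided $J$ and $\eta$ are small. By (2) and (3), some $g^*\in\partial h(x-tG_x)$ satisfies
$$\langle g^*,G_x\rangle+\beta(z)=O(\epsilon+\|x\|+|t|).\tag{7}$$

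By convexity, the left side is nonincreasing in $t/\|x\|$. By (Z1) and (Z2), it crosses zero near $\tau(\theta)$, with slope bounded away from zero. For small $t_0$ this forces $t=O(\|x\|)$, and then
$$\theta^+=\iota_{\beta(z)}(\theta)+O(\epsilon+\|x\|),\quad \frac{t}{\|x\|}=\tau(\theta)+O(\eta),\quad\frac{\|x^+\|}{\|x\|}=\lambda(\theta)+O(\eta).\tag{8}$$

As long as the angles stay in $J$, the norms $\|x_k\|$ are thus positive and decay geometrically, and $z$ moves by $O(\|x_k\|)$ in total after time $k$. Since $\iota_\beta$ is an involution,
$$\theta_{k+2}-\theta_k=O(\epsilon+\|x_k\|).\tag{9}$$
The terms $O(\epsilon)$ are not summable, so a further argument is needed.

*Step 2: monotonicity.* Call $k$ *tame* if every non-planar sample has nonzero inner products with $w_k,w_{k+1},w_{k+2}$, the first and last having the same sign. We claim that $\theta_{k+2}\ge\theta_k$ for tame $k$.

At each of these three iterates, $\partial C$ is a segment parallel to $(\nu(\theta),0)$, possibly reduced to a point. By the first inequality in (5), its element of least norm is the gradient on the side of smaller angles. By the second, this is the side from which the line search arrives. Set
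$$Q(w)=\langle P_wG_k,G_{k+1}\rangle.$$
Then (1) gives $Q(w_{k+1})\ge0$. Along $w=w_{k+1}-tG_{k+1}$,
$$\|w\|\frac{dQ}{dt}=Q\,\langle G_{k+1},\hat w\rangle+\langle G_k,\hat w\rangle\,\|P_wG_{k+1}\|^2.$$
Both inner products equal $\ell(\bar z)+O(\eta)>0$. Hence $Q(w_{k+2})>0$.

Suppose $\theta_{k+2}<\theta_k$, and let $G^*$ be the gradient just beyond $w_{k+2}$. Only planar samples contribute to $G_k-G^*$, which is therefore a nonnegative combination of vectors $(\nu(\theta),0)$ with $\theta_{k+2}<\theta<\theta_k$. By (5), each of these has negative inner product with $P_{w_{k+2}}G_{k+1}$. So
$$\langle P_{w_{k+2}}G^*,G_{k+1}\rangle\ge Q(w_{k+2})>0.$$
By (1), $R$ decreases beyond $w_{k+2}$. This contradiction proves the claim.

*Step 3: the non-planar samples.* Let $\bar\theta$ be the angle of $e$. Choose $\omega$ so that $[\bar\theta-3\omega,\bar\theta+3\omega]$ and its image under $\iota$ lie in the interior of $J$. Suppose there is a first even index $k_2$ with $|\theta_{k_2}-\bar\theta|>2\omega$.

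By (9), for a suitable even $k_1=O(\log N)$ we have $k_1<k_2$, $|\theta_{k_1}-\bar\theta|<\omega$ and $\|x_{k_1}\|\le N^{-6}$. Suppose the hyperplane of a non-planar sample $(a,b)$ meets the convex hull of $w_{k_1},\dots,w_{k_2}$. Then $|\langle b,z_{k_1}\rangle|=O(N^{-4})\|b\|$, and in particular $b_1b_2\neq0$. By the separation of angles, at most one sample has this property.

If there is one, normalize it to a unit vector $y=(a,b)$ and define
$$E(\theta)=\langle a,e(\theta)\rangle+\langle b,\nabla\ell(\bar z)\rangle T(\theta).$$
Since $\langle b,\bar z\rangle=O(\eta)$, we have $|\langle b,\nabla\ell(\bar z)\rangle|=\sqrt{\beta(\bar z)}\,\|b\|+O(\eta)$. The coefficient vector of $E$ thus lies in a fixed compact subset of $\mathbb R^3\setminus\{0\}$.

By regularity, $E$ vanishes identically on no subarc. Compactness then gives $\delta>0$, independent of $y$, such that each of $[\bar\theta-2\omega,\bar\theta-\omega]$ and $[\bar\theta+\omega,\bar\theta+2\omega]$ contains an interval $I$ of length $\delta$ on which $|E|\ge\delta$ and $|E\circ\iota|\ge\delta$. If no such sample exists, take any subintervals of length $\delta$.

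By (6) and (8), the quantity $\langle y,w_k\rangle-\|x_k\|E(\theta_k)$ changes by $O(\eta\|x_k\|)$ at step $k$. If $\Delta$ is its value at $k_2$, then
$$\langle y,w_k\rangle=\Delta+\|x_k\|\big(E(\theta_k)+O(\eta)\big),\qquad k\le k_2.\tag{10}$$

*Step 4: conclusion.* Between $k_1$ and $k_2$, the even angles cross one of the intervals $I$ in increments $O(\epsilon)$. So there are even indices $i<j$ with $\theta_i,\theta_{i+2},\dots,\theta_j\in I$ and $|\theta_j-\theta_i|\ge\delta/2$.

On this stretch, the factor $E(\theta_k)+O(\eta)$ in (10) is bounded, has modulus at least $\delta/2$, and has constant sign for each parity of $k$. Because $\|x_k\|$ decays geometrically, the second term of (10) dominates up to some index, and the first dominates from a bounded number of steps later. Thus all but $O(1)$ indices of the stretch are tame. Step 2 and (9) give
$$\theta_j-\theta_i\ge-O(\epsilon),\qquad\theta_{j+1}-\theta_{i+1}\ge-O(\epsilon).$$

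The first inequality forces $\theta_j-\theta_i\ge\delta/2$. Since $\iota$ is strictly decreasing and $\eta\ll\delta$, (8) then contradicts the second.

So $k_2$ does not exist. The run never stops, and it converges to a point $(0,z_\infty)$ within $O(\eta_0)$ of $\bar w$. Since $\beta(z_\infty)$ is bounded below, (3) and Lemma 1 show that this point is not critical. ∎

## 3. ORTHONORMAL BASES

We turn to question (c). The range of $p$ below contains the value $0.4$ used in the experiments of [1], and for $d=4$ it is the whole range covered by [2].

**Theorem 2.** *Let $\Phi_0$ be an orthonormal basis of $\mathbb R^d$, and let $1/4\le p\le1/2$.*

1. *If $d\le3$, then with high probability no run fails.*
2. *If $d=4$, there is a nonempty open set of starts, independent of $N$, from which all runs fail with high probability. Their limits are more than $4^\circ$ from every ideal normal vector (here, a signed atom), and more than $17^\circ$ if $p=0.4$. In particular, a uniform start gives $\liminf_N\mathbb P(\text{failure})>0$.*
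3. *If $d\ge4$ and the start is $y_1$, then $\liminf_N\mathbb P(y_1\neq0\text{ and the run fails})>0$.*

By rotation we take $\Phi_0=I$, and we write $F$ for the expected criterion in any dimension. Concavity of the square root gives $F(v)\ge\|v\|$. Conditioning on whether one coordinate is active, it also gives
$$F(a,v)=qF(v)+\mathbb E\sqrt{a^2+\|v_\Omega\|^2}\ge q\big(|a|+F(v)\big)+p\|(a,v)\|.\tag{11}$$
The next lemma controls the global line search.

**Lemma 3.** *Let $1/2\le q\le3/4$, and let $c>s>0$ satisfy $c^2+s^2=1$ and $(c-s)^2=2q^3$. If $w=\alpha(0,0,c,s)-t(q,-q^2,1,1)$ with $t\neq0$, then*
$$F(w)>\big(q(c+s)+p\big)\|w\|.$$

*Proof.* Put $D=c-s$, $S=c+s$, $r=s/c$ and $\sigma=cp\sqrt{q/2}\,(\sqrt{1+q^2}-q)$. As $q$ grows, $c$ increases and $sS$ decreases. Bounding each factor at an endpoint gives:

| Range | $c$ | $sS$ | $\sigma$ |
|---|---|---|---|
| $1/2\le q\le3/5$ | $>0.91$ | $<0.55$ | $>0.10$ |
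| $3/5\le q\le3/4$ | $>0.95$ | $<0.38$ | $>0.064$ |

Hence $r<1/2$, $c^2>4/5$, $\sigma>1-c$ and $\sigma>sS/6$.

The largest coordinate of $\hat w$ has modulus at least $1/2>s$. If this modulus is less than $c$, then (11) and $F(v)\ge\|v\|$ prove the claim. Otherwise, the other three coordinates have norm at most $r$ times the largest.

In that case the largest is not $x_1$ or $x_2$, because $|x_2/x_1|=q>r$. It is not $z_2$ either. Indeed $z_2=rz_1-(1-r)t$ would give $|z_2|\le(r^2+(1-r)r/q)|z_2|<|z_2|$. So we may scale $w$ to have $z_1=1$.

Let $v=(x,z_2)$, $u=r-z_2=(1-r)t$ and $\gamma=r-\|v\|$, so that $0\le\gamma<u$. Since $\|x\|^2\ge2q^3t^2=c^2u^2$,
$$\|v\|^2\ge(r-u)^2+\tfrac45u^2\ge\tfrac49r^2.$$
Thus $\gamma\le r/3$.

A direct computation gives $qF(x)=u(cD+\sigma)$. Since $D\ge q$ and $\sigma>1-c$, we have $cD+\sigma>q$. Applying (11) to the coordinate $z_2$ of $v$, and using $1-cD=sS$, we get
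$$F(v)-r\ge u(cD+\sigma-q)-p\gamma>\gamma(\sigma-sS).$$
On the other hand, by concavity,
$$\|w\|\le\frac1c-\frac c2\big(r^2-\|v\|^2\big)\le\frac1c-\frac56s\gamma.$$
Therefore $1+F(v)-S\|w\|>\gamma(\sigma-sS/6)\ge0$. Applying (11) to the coordinate $z_1$ concludes the proof. ∎

*Proof of Theorem 2.*

*Part 1.* For $d\le2$, Lemma 2 suffices. For $d=3$, almost surely three pairwise non-parallel samples are dependent only when they lie in a coordinate plane. By Lemma 2, the limit of a failing run must then be a signed atom $\phi$. By (11), $F(\phi+v)\ge1+q\|v\|$ for $v\perp\phi$. Lemma 1 then shows that $\phi$ is critical with high probability.

*Part 2.* We construct a regular zigzag. Here $h=q^2\ell$. Take
$$e=(\cos\theta,-\sin\theta),\qquad e'=(-\sin\theta',\cos\theta').$$
With $A=q+p\cos\theta$, $B=q+p\sin\theta$, and $A',B'$ defined likewise, we have $g=q^2(A,-B)$ and $g'=q^2(-B',A')$. For $\bar z=(c,s)$, condition (Z1) reads
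$$(c-s)^2=q^2(AB'+A'B).\tag{12}$$

Choose $\theta=\theta'=\bar\theta>0$ small. The right side of (12) is close to $2q^3<1$, so (12) determines $c>s>0$. Condition (Z2) holds with
$$\lambda=\lambda'=\frac{q}{q+p(\cos\bar\theta+\sin\bar\theta)}<1,\qquad\tau=\tau'=\frac{\cos\bar\theta+\lambda\sin\bar\theta}{q^2A}.$$

For (Z3), the two planes are exchanged by swapping $x_1$ and $x_2$, so we consider the first. We have
$$h(g)-\beta(\bar z)\ge\|g\|^2-\beta(\bar z)=q^4(A-B)^2,$$
which tends to $q^4p^2$ as $\bar\theta\to0$. By (4), $\bar w$ is the strict minimizer on an arc around it whose length does not depend on $\bar\theta$. As $\bar\theta\to0$, the plane tends to that of Lemma 3, which handles the rest of the circle by compactness.

It remains to check regularity. Solving for the coordinates of $e$ gives
$$q^2(AA'-BB')\,T=(A'+B)\cos\theta-(A+B')\sin\theta.\tag{13}$$
Write $\theta=m+\psi$, $\theta'=m-\psi$ and $S_m=\cos m+\sin m$. For fixed $\bar z$, equation (12) becomes
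$$\cos\psi=\frac{2qS_{\bar\theta}+p(S_{\bar\theta}^2-S_m^2)}{2qS_m}.$$
This defines $\psi\in(0,\pi/2)$ analytically for $m\in(\bar\theta,\pi/4]$.

If $T$ were linear in $e$ on a subarc, analytic continuation would extend (13), with that linear function in place of $T$, to $m=\pi/4$. There $A'=B$ and $B'=A$. The left side vanishes, while the right side equals $2q(\cos\theta-\sin\theta)\ne0$. The other arc is symmetric, so the zigzag is regular.

Theorem 1 now applies. As $\bar\theta$ and $\eta_0$ tend to zero, the angle from the limit to the nearest signed atom tends to $\arcsin s$, with $s$ as in Lemma 3. This angle exceeds $4.4^\circ$ throughout the range, and $17.2^\circ$ for $p=0.4$.

*Part 3.* With probability $p^4q^{d-4}$, the support of $y_1$ is $\{1,2,3,4\}$. Its direction is then uniform in $V=\mathbb R^4\times\{0\}$. It suffices to show that, with high probability, $G(w)\in V$ whenever $w\in V$ has four nonzero coordinates. The runs of Part 2 then coincide with the runs in $\mathbb R^d$, and their limits remain non-critical.

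Split $C=C_1+C_2$, where $C_2$ collects the samples lying in $V^\perp$, and apply Lemma 1 to both parts. The set $\partial C_2(w)\subset V^\perp$ contains a ball of $V^\perp$ of fixed radius around $0$. The function $\mathbb EC_1$ is differentiable at $w$ and even in the last $d-4$ coordinates. So every element of $\partial C_1(w)$ has a $V^\perp$ component of size $O(\epsilon)$, which an element of $\partial C_2(w)$ cancels. Hence $G(w)\in V$. ∎

## 4. OVERCOMPLETE DICTIONARIES

The answer to question (d) is that no bound below one holds for all dictionaries. In particular, no fixed number of uniform restarts makes the algorithm reliable for all of them.

**Theorem 3.** *For every $p\in(0,1)$ and $\alpha>0$, there is a dictionary of $\mathbb R^4$ with pairwise non-parallel unit atoms for which a uniform start gives $\liminf_N\mathbb P(\text{failure})\ge1-\alpha$.*

*Proof.* Let $L$ be large and even, and put $a=L^{-1/4}$. Take $\Phi_0=\operatorname{diag}(\Psi,I_2)$, where the columns of $\Psi$ have polar angles
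$$\pm(\pi/4-a+j/L^2),\qquad1\le j\le L/2.$$

Let $\Sigma_\omega$ be the compact set of pairs $(\hat x,z)$ such that $\|z\|\le2$, the three numbers $|z_1|$, $|z_2|$, $\big||z_1|-|z_2|\big|$ are at least $\omega$, and the polar angle of $\hat x$ is at least $\omega$ from every multiple of $\pi/4$. Fix $\omega$ so that a uniform start lies in $\Sigma_{2\omega}$ with probability at least $1-\alpha$. Asymptotic notation below refers to $L\to\infty$, with constants depending on $p$ and $\omega$.

*Subgradients.* Let $M=\operatorname{diag}(1+2a,1-2a)$. By Hoeffding's inequality,
$$\Psi_\Omega\Psi_\Omega^T=\tfrac{pL}2\big(M+O(a^{3/2})\big)$$
except with probability exponentially small in $L^{1/4}$. Differentiating $F$ and using Lemma 1, we find that every subgradient of $F$ or $C$ at a point with $x\ne0$ satisfies
$$G_x=\mu\big(M\hat x+O(a^{3/2})\big),\qquad\mu\asymp\sqrt L,\qquad G_z=O(1).\tag{14}$$
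The same form holds for $\nabla h$, with $\mu/\sqrt L$ tending uniformly to a positive constant.

*One iteration.* Let $(\hat x,z)\in\Sigma_{\omega/2}$ and $0<\|x\|\le1$. By (14), the line $x-tG_x$ passes at distance $\asymp a\|x\|$ from the origin, and at that point $R=o(\sqrt L)$. Since $C(w)=\langle G(w),w\rangle$, (14) forces $\|x^+\|=o(\|w^+\|)$. Hence $\|x^+\|=o(1)$ and $z^+=z+o(1)$.

Now (2) gives $\langle G^*,G\rangle=o(L)$. So $x^+$ is nearly orthogonal to $G_x$, and
$$\|x^+\|\asymp a\|x\|,\qquad z^+-z=O(L^{-1/2}\|x\|).$$
The direction of $x$ makes a quarter turn, up to $o(1)$. The turn is opposite to the tangential part of $M\hat x$: counterclockwise from the first and third quadrants, and clockwise from the other two. Successive turns therefore cancel up to $o(1)$.

*Total drift.* The remainder in (3) is $O(L\|x\|)$. So (2) yields
$$\langle\nabla h(x_k),\nabla h(x_{k+1})\rangle+\beta(z_k)=O\big(L^2(\|x_k\|+\epsilon)\big).$$
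Subtract two consecutive equations. The angular derivative of $\nabla h$ at $x_k$ has norm at least of order $\sqrt L$ and is nearly parallel to $\nabla h(x_{k+1})$. Hence the angle between $x_k$ and $x_{k+2}$ is $O(L(\|x_k\|+\epsilon))$.

We use the bound $o(1)$ for the first eight steps, after which $\|x_8\|=O(L^{-2})$, and this finer bound afterwards. The total drift in $k$ steps is $o(1)+O(kL\epsilon)$. Fix $L$ large. For each fixed $k$ and all large $N$, every unit start in $\Sigma_{2\omega}$ then leads to
$$(\hat x_k,z_k)\in\Sigma_\omega,\qquad0<\|x_k\|\le2^{-k}.\tag{15}$$

*Zigzags.* We claim that every $(e,z)\in\Sigma_\omega$ belongs to a regular zigzag with $\bar z=\hat z$. Since $\beta=O(1)$, (14) gives a direction $e'$ on the line $e-tg$ that satisfies (Z1). It lies a quarter turn from $e$, up to $o(1)$. The orientation found above gives (Z2), with $\lambda,\lambda'\asymp a$. Condition (Z3) follows from (4), because $h(g)\asymp L$, whereas $\|v\|=O(\sqrt L)$ and $\ell(\bar z)=O(1)$.

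Finally, $T$ is analytic on each arc of directions allowed in $\Sigma_{\omega/2}$. By (6), $\sqrt L\,T$ tends uniformly to a positive constant on these arcs. A nonzero constant is not a uniform limit of linear functions of $e$ on a fixed arc. So for large $L$, $T$ is not linear on the arc, nor by analyticity on any subarc. This proves the claim.

By compactness and homogeneity, finitely many neighborhoods from Theorem 1 cover $\Sigma_\omega$. For a large fixed $k$, (15) places $w_k$ in one of them, and the run fails. ∎

## 5. CONCLUSION

On Bernoulli-Gaussian data, the descent algorithm of [1] can converge to a non-critical point, and additional samples do not remove this failure. For orthonormal bases with $1/4\le p\le1/2$, four is the first dimension in which it has non-vanishing probability. For suitable overcomplete dictionaries of $\mathbb R^4$, that probability is arbitrarily close to one.

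We have not evaluated the positive probabilities in Theorem 2, and the dictionaries of Theorem 3 are highly coherent. For orthonormal bases, our results do not cover $p<1/4$, $p>1/2$, or uniform starts in dimension above four.
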